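# Explicit Robust Control with Constraints: A Bound on the Number of Regions that is Independent of the Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stabilizable discrete-time linear systems with $n$ states, bounded additive disturbances, a positive definite quadratic cost, and a compact convex state and input constraint set with the origin in its interior. Let $C$ be any compact convex robust control invariant set that contains the disturbance set, for example the maximal one when it has this property. For every $\varepsilon\in(0,1]$ we construct a continuous piecewise affine state feedback law with at most $(2\kappa/\varepsilon)^{d(n)}$ simplicial regions. From every state in $C$, it robustly satisfies the constraints enlarged by the factor $1+\varepsilon$. The closed loop is input-to-state stable, and its disturbance-free cost is within the factor $1+\varepsilon$ of the least cost of any admissible policy that robustly keeps the state in $C$. Here $d$ is a universal polynomial and $\kappa$ is the ratio of the outer and inner radii of the constraint set in the norm of the cost. The bound does not involve the system matrices, the disturbance set, the number of constraints or a horizon. The original constraints hold exactly if the disturbance set and the initial set are shrunk by the factor $1+\varepsilon$. We also show that invariant polytopes obey no such bound, and that the exponent must grow at least linearly in $n$. The result concerns the size of the law, and does not bound the off-line effort needed to compute it.

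## 1 Introduction

How large must a controller be if it is to enforce constraints on a disturbed linear system, without giving up initial states or performance? Optimization over all feedback policies loses nothing, but leads to problems that grow exponentially with the horizon [21].

Goulart, Kerrigan and Maciejowski [13] obtained a tractable compromise. They proved that affine state feedback with memory is equivalent to affine disturbance feedback, whose admissible parameters form a convex set. For polytopic disturbances, minimizing a disturbance-free quadratic cost over this set gives a receding horizon control (RHC) law that is continuous, piecewise affine, robustly admissible and input-to-state stabilizing. Both its domain and its size depend on the horizon $N$. The underlying quadratic program has $\mathcal O(N^2)$ variables, and explicit solutions of such programs [3] can have exponentially many regions. The horizon needed for a large domain grows without bound as the plant becomes slow, lightly damped or rapidly sampled.

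There are two established ways of simplifying such a controller. One is to approximate the maximal robust control invariant set [4] by an invariant polytope and interpolate inputs between its vertices [5, 14, 20]. The other is to approximate the control law, on a partition [2, 16], by quasi-interpolation [12] or by a neural network [11, 18], possibly after smoothing it [19]. The resulting guarantees involve constants of the particular problem, such as a contraction rate or the Lipschitz constant of the optimal law. These can deteriorate as the time scales of the plant separate. It has therefore been unclear whether slow or stiff plants really need large controllers.

This paper shows that they do not. Allow a relative tolerance $\varepsilon$ on the constraints and on the disturbance-free cost. Then, under the assumptions of Section 2, the number of regions needed is bounded in terms of $n$, $\varepsilon$ and the eccentricity $\kappa$ of the constraint set alone. For fixed $n$ the bound is polynomial in $\kappa/\varepsilon$. It applies to the domain of the controller of [13] for every $N$, and also to the maximal invariant set, where the comparison is with all nonlinear causal policies. To our knowledge, no earlier bound on the number of regions is uniform over the dynamics, even without disturbances.

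The proof borrows several known ideas. The coordinates come from the triangular lossless realizations that underlie rational orthonormal bases [15], and gain bounds that depend only on the system order go back to [6]. Small errors are absorbed by a linear loop, as in pre-stabilized predictive control [8]. Feedback is defined through an infimal convolution, as in [9]. Convex functions are smoothed by randomly perturbing the dual variable, as in online optimization [1]. Slow costates act as prices for the fast states, as in singular perturbation theory [7]. The new ingredients are two inductions over the time scales (Propositions 3 and 4). They bound the gradient of a convex Lyapunov function without any assumption on how those scales are spaced.

Section 2 lists the assumptions. Section 3 states the main theorem and two limits on what can be expected. The proof occupies Sections 4–7, which construct, in turn, the coordinates, a convex certificate, an invariant set with a Lipschitz feedback, and the explicit law. Section 8 concludes.

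**Notation and definitions:** $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ the 1-norm, $\mathbb B$ the closed Euclidean unit ball, $t_+:=\max(t,0)$, and $\mathbb E$ denotes expectation. We regard $\mathbb C^n$ as a real vector space with $p\cdot y:=\operatorname{Re}\sum_k\bar p_ky_k$. Standard facts about conjugates, subgradients and infimal convolution are taken from [10]. All selections are made from maps with Borel graph and non-empty compact values, and can therefore be taken Borel [17, Thm. 18.18]. Input-to-state stability (ISS) with a given region of attraction is as in [13, Def. 1].

## 2 Standing Assumptions

Consider the system

$$x^+=Ax+Bu+w,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad w\in W, \tag{1}$$

where $(A,B)$ is stabilizable and $W$ is compact, convex and contains the origin. The state is measured. The constraint is $(x,u)\in\mathcal Z$, where $\mathcal Z$ is compact and convex with the origin in its interior. Neither set has to be a polytope.

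The stage cost $\|(x,u)\|^2$ is a positive definite quadratic form, such as $x^TQx+u^TRu$. We scale it so that, for some $\kappa\ge1$,

$$\{z:\|z\|\le1\}\subseteq\mathcal Z\subseteq\{z:\|z\|\le\kappa\}. \tag{2}$$

Note that $\kappa$ does not depend on $A$, $B$ or $W$. Let $K$ be the optimal unconstrained gain for this cost.

For $C\subseteq\mathbb R^n$, define

$$\mathcal Z_C:=\{(x,u)\in\mathcal Z: x\in C,\ Ax+Bu+W\subseteq C\}.$$

The set $C$ is *robust control invariant* (RCI) if each $x\in C$ has an input $u$ with $(x,u)\in\mathcal Z_C$.

**Assumption 1 (Invariant set).** *The set $C$ is compact, convex and RCI, and $W\subseteq C$.*

The last condition says that $(0,0)\in\mathcal Z_C$. It is necessary if a law that vanishes at the origin is to keep a set $C\ni0$ invariant.

As in [13], performance is measured on the disturbance-free trajectory, while admissibility is robust. The benchmark is

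$$J_C(x):=\inf\Big\{\sum_{i=0}^\infty\|(x_i,u_i)\|^2:\ x_0=x,\ x_{i+1}=Ax_i+Bu_i,\ (x_i,u_i)\in\mathcal Z_C\Big\}\in[0,\infty].$$

*Remark 1.* Under the terminal condition of [13, Assumption 1], the closure of the feasible set $X_N^{sf}$ satisfies Assumption 1 for every $N$, by [13, Thm. 1 and Props. 2, 3, 5]. The disturbance-free closed-loop cost of the corresponding RHC law is at least $J_C$. Under the same condition one may take for $C$ the maximal RCI set, which is compact and convex. In that case $J_C$ is a lower bound for every causal controller that robustly satisfies the constraints for all time.

## 3 Complexity of Invariant Sets and of Control Laws

A natural first attempt is to bound the complexity of an invariant polytope. This cannot succeed.

**Proposition 1 (Invariant polytopes).** *For $n=2$ and $\kappa=\sqrt3$, there is no bound, uniform over the dynamics, on the number of vertices needed by a polytope that contains $C$ and is RCI for the constraint $2\mathcal Z$.*

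*Proof.* Take $\mathcal Z=[-1,1]^3$, $B=0$, $W=\{0\}$ and $A=(1-\delta)O$, where $O$ is the rotation by one radian. Let $C$ be the unit disc. If the number of vertices stayed bounded as $\delta\downarrow0$, a subsequence of the polygons would converge to a polygon $\Pi\supseteq C$ with $O\Pi\subseteq\Pi$. Comparing areas gives $O\Pi=\Pi$, which is impossible because $O$ has infinite order. □

The feedback law, on the other hand, can always be kept small.

**Theorem 1 (Uniformly bounded explicit law).** *There is a universal polynomial $d$ with the following property. Under the assumptions of Section 2, for every $\varepsilon\in(0,1]$ there are a continuous law $\mu:\mathbb R^n\to\mathbb R^m$ and a bounded set $S\supseteq C$, with the origin in its interior, such that:*

1. *A parallelotope containing $S$ is triangulated into at most $(2\kappa/\varepsilon)^{d(n)}$ simplices, on each of which $\mu$ is affine. Near the origin and outside the parallelotope, $\mu(x)=Kx$.*
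2. *For all $x\in S$ and $w\in W$, we have $Ax+B\mu(x)+w\in S$ and $(x,\mu(x))\in(1+\varepsilon)\mathcal Z$.*
3. *The origin is ISS for the closed loop, with region of attraction $S$.*
4. *For every $x_0\in C$, the disturbance-free closed-loop trajectory satisfies*
$$\sum_{i=0}^\infty\|(x_i,\mu(x_i))\|^2\le(1+\varepsilon)J_C(x_0).$$

The tolerance can be moved from the constraints to other data.

**Corollary 1 (Exact constraint satisfaction).** *Let the assumptions of Section 2 hold.*

*(a) The law $x\mapsto\mu((1+\varepsilon)x)/(1+\varepsilon)$ satisfies the constraint $\mathcal Z$ for all initial states in $C/(1+\varepsilon)$ and all disturbances in $W/(1+\varepsilon)$.*

*(b) Suppose that, for some $\gamma\in(0,1]$, a set $C'$ satisfies Assumption 1 for the disturbance set $(1+\gamma)W$. Let $\varepsilon<1/2$ and $\vartheta:=(1-\varepsilon)/(1+\varepsilon\gamma)$. Then a law with at most $(2\kappa/(\varepsilon\gamma))^{d(n)}$ simplices gives ISS and satisfies $\mathcal Z$ for all initial states in $\vartheta C\supseteq(1-2\varepsilon)C$ and all disturbances in $W$. For $x\in C$, its disturbance-free cost from $\vartheta x$ is at most $(1+\varepsilon)\vartheta^2J_C(x)$.*

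*Proof.* Part (a) follows by scaling. For (b), the set $C'':=(1-\varepsilon)C+\varepsilon C'$ satisfies Assumption 1 for $(1+\varepsilon\gamma)W$. Its admissible pairs include $(1-\varepsilon)\mathcal Z_C$, so $J_{C''}((1-\varepsilon)x)\le(1-\varepsilon)^2J_C(x)$. Apply Theorem 1 to $C''$ with tolerance $\varepsilon\gamma$, and scale as in (a). □

The exponent in Theorem 1 has to depend on $n$.

**Proposition 2 (Lower bound).** *Let $n\ge2$ and $\varepsilon\le1/100$. There is a problem with $\kappa\le3$, whose number of inputs depends on $\varepsilon$, for which every piecewise affine law with $(x,\mu(x))\in(1+\varepsilon)\mathcal Z$ on $C$ has at least $c_n\varepsilon^{-(n-1)/2}$ affine pieces. Here $c_n>0$ depends only on $n$.*

*Proof.* Choose unit vectors $\xi_1,\dots,\xi_m\in\mathbb R^n$ at mutual distance at least $10\sqrt\varepsilon$, with $m$ of order $\varepsilon^{-(n-1)/2}$. Let $e_i$ be the coordinate vectors of $\mathbb R^m$, and let $\mathcal Z$ be the convex hull of $\frac12\mathbb B$ and the points $(\xi_i,e_i)$. Take a Euclidean cost, $A=0$, $B=0$ and $W=\{0\}$, and let $C$ be the projection of $\mathcal Z$ onto the state space.

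Every generator of $\mathcal Z$ other than $(\xi_i,e_i)$ has $\xi_i^Tx\le1-50\varepsilon$. So a convex combination representing $(\xi_i,\mu(\xi_i))/(1+\varepsilon)$ puts weight at least $49/50$ on $(\xi_i,e_i)$. Hence $|\mu(\xi_i)-e_i|\le0.1$.

Suppose one affine piece serves $k$ of the points $\xi_i$. The corresponding $k\times k$ matrix $[\mu(\xi_i)_j]$ has rank at most $n+1$, trace at least $0.9k$ and squared Frobenius norm at most $1.21k$. Therefore $(0.9k)^2\le1.21k(n+1)$, so $k\le\frac32(n+1)$. □

The rest of the paper proves Theorem 1. A positive number is called *moderate* if it is at most $(2\kappa/\varepsilon)^{q(n)}$ for a polynomial $q$ that does not depend on the problem.

## 4 Coordinates Adapted to the Time Scales

The Riccati equation gives matrices $P\succ0$ and $\bar R\succ0$ such that

$$\|(x,u)\|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+|v|^2,\qquad v:=\bar R^{1/2}(u-Kx), \tag{3}$$

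where $\|x\|_P^2=x^TPx$. The identity extends to complex vectors. In terms of $v$, the system is $x^+=Fx+Gv+w$, where $F=A+BK$ is strictly stable. Let $\mathcal A$ be the set $\mathcal Z_C$ written in the variables $(x,v)$.

By Schur's theorem, $\mathbb C^n$ has a $P$-orthonormal basis in which $F$ is lower triangular, with diagonal entries ordered so that $|\nu_1|\ge\dots\ge|\nu_n|$. Put

$$\delta_k:=1-|\nu_k|^2,\qquad\Delta:=\operatorname{diag}(\delta_k),\qquad U:=\operatorname{diag}(\nu_k/|\nu_k|),$$

with $0/0:=1$. Thus $0<\delta_1\le\dots\le\delta_n\le1$ and $\delta_k/2\le1-|\nu_k|\le\delta_k$.

If a state has coordinates $\xi_k$ in this basis, we represent it from now on by the coordinates $x_k:=\sqrt{\delta_k}\,\xi_k$. The symbols $F,G,C,W,\mathcal A$ and the norms $|\cdot|$, $|\cdot|_1$ refer to these coordinates, and subscripts $j,k$ on a vector denote its components. The physical states form a real $n$-dimensional subspace $\mathcal X$ of $Y:=\mathbb C^n$, and $\|x\|_P^2=\sum_k|x_k|^2/\delta_k$.

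**Lemma 1 (Normal form).** *We have $|F_{kj}|\le\delta_k$ for $j<k$, $|(Gv)_k|\le\delta_k|v|$ and $\|(x,u)\|\le|x|_1+|v|$. Moreover, if $(x,v)\in\mathcal A$ and $w\in W$, then*

$$|x|_1\le3^n\kappa,\qquad|v|\le3^n\kappa,\qquad|w_k|\le2\pi3^n\kappa\,\delta_k .$$

*Proof.* Let $\tilde F,\tilde G$ be the system matrices in the orthonormal coordinates. By (3), the map $(\xi,v)\mapsto(\tilde F\xi+\tilde Gv,z)$, with $z=(x,u)$, is an isometry. Hence row $k$ of $\tilde G$ has norm at most $\sqrt{\delta_k}$. So does the output $z$ produced by the $k$th basis vector with $v=0$. For $j<k$, the principal submatrix $N$ of $\tilde F$ on $\{j,k\}$ is a contraction, so

$$0\le\det(I-N^*N)=\delta_j\delta_k-|\tilde F_{kj}|^2 .$$

Rescaling gives the first three bounds.

Let $(x,v)\in\mathcal A$ and $x^+=Fx+Gv$, which lies in $C$. Applying the adjoint of the isometry recovers $(\xi,v)$ from $(\xi^+,z)$. Since $\|z\|\le\kappa$, this gives

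$$|x_k|\le|\nu_k||x_k^+|+\delta_k\Big(\sum_{j>k}|x_j^+|+\kappa\Big),\qquad|v|\le|x^+|_1+\kappa .$$

With $\bar x_k:=\max_{x\in C}|x_k|$, it follows that $\bar x_k\le2(\sum_{j>k}\bar x_j+\kappa)$. Hence $\sum_k\bar x_k+\kappa\le3^n\kappa$, which bounds $x$ and $v$.

Finally, $|x_k^+-U_{kk}x_k|\le2\cdot3^n\kappa\delta_k$, and both $x^+$ and $x^++w$ lie in $C$. Let $h$ be the support function of the planar set $\{x_k:x\in C\}$. For $|\zeta|=1$,

$$h(\bar U_{kk}\zeta)+(\operatorname{Re}\bar\zeta w_k)_+\le h(\zeta)+2\cdot3^n\kappa\delta_k .$$

Averaging over the circle cancels the terms in $h$ and leaves $|w_k|/\pi\le2\cdot3^n\kappa\delta_k$. □

Put $\Gamma:=10n3^n\kappa$. Suppose that $y\in Y$ and $v$ are each within distance $1$ of the components of a pair in $\mathcal A$. Then Lemma 1 gives, for all $w\in W$,

$$|y|\le\Gamma,\qquad|v|\le\Gamma,\qquad w\in\Gamma\Delta\mathbb B,\qquad Fy+Gv+w-Uy\in\Gamma\Delta\mathbb B. \tag{4}$$

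In words, each coordinate has moderate size and, apart from a rotation, moves at a speed of order at most $\delta_k$.

Fix the constants

$$r:=\frac{\varepsilon}{4n},\quad\rho:=\frac{\varepsilon}{50n^25^n},\quad\Omega:=(1+4n)^n,\quad\eta:=\frac{\varepsilon}{8\Omega},\quad a:=\frac{\eta\rho^2}{32n\Gamma}.$$

They and their reciprocals are moderate. Let $E:=\{e\in Y:|e_k|\le5^k\text{ for all }k\}$, so that $\mathbb B\subseteq E\subseteq2\cdot5^n\mathbb B$. Define

$$\varphi(t):=\Big(\frac{(t-1)_+}{2-t}\Big)^{n+2}\ \text{ for }0\le t<2,\qquad\varphi(t):=\infty\ \text{ for }t\ge2 .$$

This function is convex and non-decreasing. On $[0,2)$ it is $C^2$, and differentiation gives

$$\varphi'\le4(n+2)(1+\varphi)^{1+1/(n+2)},\qquad\varphi''\le16(n+2)^2(1+\varphi)^2. \tag{5}$$

With $\varphi_k(e_k):=\varphi(|e_k|/(5^k\rho))$, set

$$\psi(e):=\sum_k\frac{\varphi_k(e_k)}{\delta_k},\qquad H(y):=\sum_k2(1+4n)^{n-k}\frac{|y_k|^2}{\delta_k}.$$

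The function $\psi$ vanishes exactly on $\rho E$. Its domain is the interior of $2\rho E$, which lies in $r\mathbb B$.

**Lemma 2 (Linear loop).** *If $|b|\le\rho$, then $\psi(Fe+\Delta b)\le\psi(e)$. In particular, $FE+\Delta\mathbb B\subseteq E$. Also,*

$$H(Fy+Gv)\le H(y)-|y|^2+\Omega|v|^2. \tag{6}$$

*Proof.* Let $t_k=|e_k|/(5^k\rho)$, and define $t_k^+$ in the same way from $Fe+\Delta b$. By Lemma 1,

$$t_k^+\le(1-\delta_k/2)t_k+\delta_k\sum_{j<k}5^{j-k}t_j+\delta_k5^{-k}.$$

The coefficients sum to at most one and $\varphi(1)=0$. Convexity therefore gives

$$\frac{\varphi(t_k^+)-\varphi(t_k)}{\delta_k}\le-\tfrac12\varphi(t_k)+\sum_{j<k}5^{j-k}\varphi(t_j)$$

whenever $\psi(e)<\infty$. The sum over $k$ of the right-hand side is non-positive.

Similarly, $y^+=Fy+Gv$ satisfies

$$|y_k^+|^2\le(1-\delta_k/2)|y_k|^2+2n\delta_k\Big(\sum_{j<k}|y_j|^2+|v|^2\Big).$$

Summing with the weights in $H$ gives (6). □

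## 5 Convex Certificates

From here on, conjugates, support functions $h_D$ and (sub)gradients of functions on $Y$ are taken with respect to the inner product

$$\langle p,y\rangle:=p\cdot\Delta^{-1}y .$$

We call the dual variable $p$ a *price*. Let $Y_k$ be the subspace of the first $k$ coordinates, with $Y_0=\{0\}$. We shall repeatedly use that $U$ preserves both inner products, that $\langle p,\Delta b\rangle=p\cdot b$, and that

$$|\langle p,y\rangle|\le|p||y|/\delta_k\quad\text{if the first }k-1\text{ coordinates of }p\text{ or of }y\text{ vanish}. \tag{7}$$

### 5.1 Averaging over Phases

Summing (3) shows that $J_C(x)=\|x\|_P^2+J(x)$, where $J(x)$ is the infimum of $\sum_i|v_i|^2$ over disturbance-free trajectories in $\mathcal A$ from $x$. Indeed, if either series converges, the state tends to zero. Set $J=\infty$ on $Y\setminus C$.

The set of trajectories is convex and compact in the product topology. Hence the infimum is attained and $J$ is closed and convex. Also $J(0)=0$. Choose a Borel map $v_*$ on $C$ with

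$$(x,v_*(x))\in\mathcal A,\qquad J(Fx+Gv_*(x))+|v_*(x)|^2\le J(x).$$

The function $J$ can fall abruptly under the rotation $U$, and the first step removes this possibility. Let $\theta$ be a random diagonal unitary matrix whose phases are independent and uniform on $[-\alpha,\alpha]$, where $\alpha:=\rho/(2\Gamma)$. Let $D_0$ be the set of points

$$y=\mathbb E[\theta c_\theta]+e,\qquad c_\theta\in C\text{ measurable in }\theta,\quad e\in\rho E. \tag{8}$$

Let $\bar J(y)$ be the minimum of $\mathbb EJ(c_\theta)$ over these representations, and $\infty$ if there is none. By weak compactness in $L^2$, the minimum is attained, $\bar J$ is closed and convex, and $D_0$ is compact and convex. Define

$$D_t:=D_0+t\rho E\quad(0\le t\le2n+2),$$

$$\mathcal N:=\{(y,v):|y-\hat x|\le r\text{ for some }(\hat x,v)\in\mathcal A\}.$$

The set $\mathcal N$ is compact and convex, and (4) holds on it.

**Lemma 3 (Averaged problem).**

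1. *Each $y\in D_t$ has an input $v$ with $(y,v)\in\mathcal N$ and $Fy+Gv+W\subseteq D_t$. For $t=0$ it can be chosen so that also $\bar J(Fy+Gv)+|v|^2\le\bar J(y)$.*
2. *If $x\in C$ and $|y_k-x_k|\le\rho$ for all $k$, then $y\in D_0$ and $\bar J(y)\le J(x)$.*
3. *Let $\Theta_0:=\Gamma(\pi/\alpha)^n$. Both $f=\bar J^*$ and $f=h_{D_t}$ satisfy $|f(Up)-f(p)|\le\Theta_0|p|$.*

*Proof.* For part 1 with $t=0$, take a minimizing representation (8), and put $v=\mathbb Ev_*(c_\theta)$ and $\hat x=\mathbb Ec_\theta$. Then $(\hat x,v)\in\mathcal A$. With $c_\theta^+=Fc_\theta+Gv_*(c_\theta)+w\in C$, we have

$$Fy+Gv+w=\mathbb E[\theta c_\theta^+]+Fe+\mathbb E\big[(F-U)(\theta-I)c_\theta-(\theta-I)(c_\theta^+-Uc_\theta)\big].$$

The last expectation lies in $2\alpha\Gamma\Delta\mathbb B=\rho\Delta\mathbb B$. By Lemma 2, the right-hand side is again of the form (8). Taking $w=0$ and using Jensen's inequality gives the bound on $\bar J$.

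For $t>0$, use the input of the component in $D_0$, and the inclusion $FE\subseteq E$. In all cases $|y-\hat x|\le(4n+7)5^n\rho\le r$.

For part 2, take $c_\theta=x$ in (8).

For part 3, note that

$$\bar J^*(p)=\mathbb EJ^*(\theta^{-1}p)+\rho h_E(p),\qquad h_{D_t}(p)=\mathbb Eh_C(\theta^{-1}p)+(t+1)\rho h_E(p),$$

and that $h_E$ is invariant under $U$. Let $f_0$ be $J^*$ or $h_C$. Following a maximizer for one step under $v_*$ and using (4) gives $f_0(Up)\ge f_0(p)-\Gamma|p|$. Hence the function

$$\chi(\theta):=f_0(U\theta^{-1}p)-f_0(\theta^{-1}p)+\Gamma|p|$$

is non-negative on the whole torus, and its mean under Haar probability measure is $\Gamma|p|$. The density of $\theta$ is at most $(\pi/\alpha)^n$, so $0\le\mathbb E\chi\le\Theta_0|p|$. This proves the claim. □

### 5.2 Two Operations on Certificates

Put $V_0(y):=\bar J(y)+a\sum_k|y_k|/\delta_k$.

**Definition 1 (Certificate).** A *certificate* with constants $\Theta\ge\Theta_0$ and $\tau$ consists of a finite convex function $g$ on $Y$ and Borel maps $c,v$ such that $c(p)\in\partial g(p)$ and $(c(p),v(p))\in\mathcal N$. Writing $V:=g^*$ and $c^+(p):=Fc(p)+Gv(p)$, we require that $V\le V_0$, that $g,c,v$ vanish near $p=0$, and that for all $p$

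$$|g(Up)-g(p)|\le\Theta(1+|p|), \tag{9}$$

$$V(c^+(p))\le V(c(p))-|v(p)|^2+\tfrac\rho4|p|+\tau. \tag{10}$$

The certificate is *$M$-robust at $p$* if

$$V(c^+(p)+w)\le V(c(p))+M\quad\text{for all }w\in W, \tag{11}$$

and *$M$-robust* if this holds at every $p$.

For the *initial certificate*, take $g=V_0^*$, a selection $c(p)\in\partial g(p)\subseteq D_0$, and the input given by Lemma 3(1) with $t=0$. Since $g(p)=\min\{\bar J^*(p-q):|q_k|\le a\text{ for all }k\}$, inequality (9) holds with $\Theta_0$. By (4),

$$V_0(c^+(p))\le V_0(c(p))-|v(p)|^2+an\Gamma,\qquad c^+(p)+W\subseteq D_0. \tag{12}$$

So we may take $\tau=an\Gamma$. For $|p|<a$ we have $g(p)=0$ and $c(p)=0$, and then $|v(p)|^2\le\bar J(0)=0$.

The first operation makes the input a Lipschitz function of the price.

**Lemma 4 (Smoothing).** *Suppose that a certificate vanishes on $|p|<a'$, and let $0<s<a'\le1$. Let $\sigma\in Y$ have density proportional to $(s^2-|\sigma|^2)_+^2$, and put*

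$$(\bar g,\bar c,\bar v)(p):=\mathbb E\,(g,c,v)(p+\sigma).$$

*This is a certificate with constants $2\Theta$ and $\tau+2s\Gamma$, which vanishes on $|p|<a'-s$. The maps $\bar c=\nabla\bar g$ and $\bar v$ are $C^1$, with Lipschitz constant $4n\Gamma/s$. If the original certificate is $M$-robust, the new one is $(M+s\Gamma)$-robust.*

*Proof.* The density is $C^1$, and the integral of the Euclidean norm of its derivative is at most $4n/s$. This gives the regularity. Averaging preserves the subgradient inequality and membership of $\mathcal N$. Jensen's inequality gives $\bar g\ge g$, so $\bar V\le V_0$. Since $U\sigma$ has the law of $\sigma$, inequality (9) holds with $2\Theta$.

Write $c_\sigma=c(p+\sigma)$ and $c_\sigma^+=c^+(p+\sigma)+w$. Using $\bar g(q)=\mathbb Eg(q+U\sigma)$ and Fenchel's inequality, we obtain

$$\bar V(\mathbb Ec_\sigma^+)\le\mathbb E[V(c_\sigma^+)-\langle U\sigma,c_\sigma^+\rangle],\qquad\bar V(\mathbb Ec_\sigma)=\mathbb E[V(c_\sigma)-\langle\sigma,c_\sigma\rangle].$$

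By (4), $|\langle U\sigma,c_\sigma^+-Uc_\sigma\rangle|\le s\Gamma$. Now average (10) and (11), and use $|\bar v(p)|^2\le\mathbb E|v(p+\sigma)|^2$. □

The second operation limits the prices at one time scale. Define

$$V_{[k]}(y):=\sup_{q\in Y_k}\ \langle q,y\rangle-g(q),$$

and call a maximizer a *$k$-price* of $y$. Put $t_k:=2(n-k+2)$. A certificate is *$(k,\lambda)$-tight* if, for every $y\in D_{t_{k+1}}$, the function $V_{[k]}$ is finite near $y$ and all $k$-prices of $y$ have norm at most $\lambda$. Finiteness near $y$ guarantees that $k$-prices exist. Every certificate is $(0,1)$-tight.

Given a $(k-1,\lambda)$-tight certificate with $\lambda\ge1$, set

$$M':=\Gamma^2+(\Theta+\Gamma)(1+\lambda),\qquad\lambda':=4M'/\rho,\qquad\Lambda:=2\Gamma\lambda',$$

$$L(y):=\max\{\langle q,y\rangle-g(q):q\in Y_{k-1},\ |q|\le\lambda\}. \tag{13}$$

Let $T:=L+\Lambda/\delta_k$ on $D:=D_{t_k}$, and $T:=\infty$ elsewhere. The function $T$ charges a fixed fee for ignoring the coordinates $k,\dots,n$.

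**Lemma 5 (Enlargement).** *Let $g':=\max(g,T^*)$. Then $g'=g$ on $|p|\le\lambda'$, and $g'$ belongs to a certificate $(g',c',v')$ with constants $3\Theta$ and $\tau$. Where $g'(p)=g(p)$, we have $(c',v')(p)=(c,v)(p)$. At every other price, the new certificate is $M'$-robust.*

*Proof.* By tightness, $L=V_{[k-1]}$ on $D$. Let $p'$ be the projection of $p$ onto $Y_{k-1}$. For $y\in D$, the subgradient inequality and (7) give

$$\langle p,y\rangle-L(y)\le g(p')+\langle p-p',y\rangle\le g(p)+\langle p-p',y-c(p')\rangle\le g(p)+2\Gamma|p|/\delta_k .$$

Hence $T^*(p)\le g(p)$ when $|p|\le\lambda'$. Moreover,

$$T^*(p)=\min\{h_D(p-q)+g(q):q\in Y_{k-1},\ |q|\le\lambda\}-\Lambda/\delta_k .$$

It follows that $|T^*(Up)-T^*(p)|\le\Theta(1+|p|+2\lambda)$. This is needed only for $|p|>\lambda'\ge\lambda$, so (9) holds with $3\Theta$.

Note that $V':=(g')^*\le\min(V,T)$. Where $g'(p)=g(p)$, keep the old selections. There $V'(c(p))=V(c(p))$, so (10) is inherited, as is (11) if it held.

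At any other $p$, let $c'$ maximize $\langle p,\cdot\rangle-T$, and take $v'$ from Lemma 3(1) for $D$. Then $c'\in\partial g'(p)$ and $V'(c')=T(c')$. Each successor $y^+=Fc'+Gv'+w$ lies in $D$ and in $Uc'+\Gamma\Delta\mathbb B$. By (9) and (13), $L(y^+)\le L(c')+(\Theta+\Gamma)(1+\lambda)$. Therefore

$$V'(y^+)\le T(y^+)\le V'(c')-|v'|^2+M'.$$

This gives (11). It also gives (10), because $M'=\rho\lambda'/4\le\rho|p|/4$. □

### 5.3 A Certificate with Bounded Prices

**Lemma 6 (Propagation of tightness).** *In the setting of Lemma 5, let $g''$ be obtained from $g'$ by smoothing with radius $s$, where $s=0$ means no smoothing. Suppose that $s=0$, or that $k=1$, or that*

$$|c(p+\sigma)-c(p)|\le\rho/2\quad\text{for all }p\text{ and all }|\sigma|\le s. \tag{14}$$

*Then the resulting certificate is $(k,\lambda'')$-tight, with $\lambda'':=n\big(\lambda+(\Lambda+2\Gamma)/\rho\big)$.*

*Proof.* Let $V''=(g'')^*$, and define $L''$ by (13) with $g''$ in place of $g$. We first show that

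$$V''(y)\le L''(y)+(\Lambda+2\Gamma)/\delta_k\qquad\text{for all }y\in D_{t_k-1}. \tag{15}$$

If $s=0$, this follows from $V''\le T$ and $L''=L$.

Suppose that $s>0$. Choose $p\in Y_{k-1}$ maximizing $\langle p,y\rangle-\mathbb Eg(p+\sigma)$. A maximizer exists because $\mathbb Eg(p+\sigma)\ge g(p)$ and $V_{[k-1]}$ is finite near $y$. Put $c_\sigma=c(p+\sigma)$. By optimality, $\mathbb Ec_\sigma$ and $y$ agree in their first $k-1$ coordinates.

Let $y_\sigma$ take its first $k-1$ coordinates from $c_\sigma$ and the others from $y$. Then $\mathbb Ey_\sigma=y$. Also $|y_\sigma-y|\le\rho$ for every $|\sigma|\le s$, by (14) or trivially if $k=1$. Thus $y_\sigma\in D$. Taking $\sigma=0$, we see that $p$ is a $(k-1)$-price of a point of $D$. Hence $|p|\le\lambda$, and $g''(p)=\mathbb Eg(p+\sigma)$ because $\lambda+1\le\lambda'$.

Since $L(y_\sigma)=L(c_\sigma)\le V(c_\sigma)=\langle p+\sigma,c_\sigma\rangle-g(p+\sigma)$, we obtain

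$$
\begin{aligned}
V''(y)&\le\mathbb E[T(y_\sigma)-\langle\sigma,y_\sigma\rangle]\\
&\le\langle p,y\rangle-g''(p)+\mathbb E\langle\sigma,c_\sigma-y_\sigma\rangle+\Lambda/\delta_k .
\end{aligned}
$$

By (7), the last expectation is at most $2\Gamma/\delta_k$. This proves (15).

Now let $y\in D_{t_{k+1}}$, so that $y+\rho\mathbb B\subseteq D_{t_k-1}$. Since $L''\le V''_{[k]}\le V''$, the function $V''_{[k]}$ is finite near $y$. Let $q$ be a $k$-price of $y$ and let $j\le k$. Choose $e$ supported on coordinate $j$, with $|e|=\rho$ and $q\cdot e=\rho|q_j|$. Then (15) gives

$$\frac{\rho|q_j|}{\delta_j}\le V''_{[k]}(y+e)-V''_{[k]}(y)\le\frac{\rho\lambda}{\delta_j}+\frac{\Lambda+2\Gamma}{\delta_k}.$$

As $\delta_j\le\delta_k$, it follows that $|q_j|\le\lambda+(\Lambda+2\Gamma)/\rho$. □

**Proposition 3 (Regular certificate).** *There is an $(n,\lambda)$-tight, $M$-robust certificate with $\tau\le2an\Gamma$, for which $c$ and $v$ are $C^1$. The numbers $\Theta,\lambda,M$ and the Lipschitz constants of $c$ and $v$ are moderate.*

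*Proof.* We sweep through the time scales twice.

*First sweep.* Start from the initial certificate and apply Lemmas 5 and 6 for $k=1,\dots,n$, with $s=0$. The result is $(n,\lambda)$-tight for some $\lambda$. Thus $V$ is finite near $D_2$, and its subgradients at points of $D_2$ have norm at most $\lambda$.

We claim that this certificate is robust. At a price where the selections were replaced, (11) held after the last replacement and was inherited afterwards. At any other price, $V(c(p))=V_0(c(p))$ and (12) applies. Using a subgradient at $c^+(p)+w\in D_0$, together with (4), we get

$$V(c^+(p)+w)\le V(c^+(p))+\lambda\Gamma\le V(c(p))+an\Gamma+\lambda\Gamma .$$

*Second sweep.* Regard this certificate as $(0,1)$-tight, and apply Lemmas 5 and 6 again for $k=1,\dots,n$. This time use the radii

$$s_1=\frac a{2n},\qquad s_{k+1}=\frac{\rho s_k}{8n\Gamma}.$$

By Lemma 4, the smoothing at step $k$ ensures (14) at step $k+1$. Both operations preserve robustness, with the constants given in Lemmas 4 and 5. The radii sum to at most $a/2$, so the certificate still vanishes near zero and $\tau\le2an\Gamma$.

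Throughout, $\Theta\le6^{2n}\Theta_0$. Each of the $2n$ steps therefore multiplies $\lambda$ by at most a fixed moderate factor. Hence $\lambda$, $M$ and $1/s_n$ are moderate. □

## 6 Invariance and Lipschitz Continuity

Fix the certificate of Proposition 3, and define

$$\hat g:=g+\psi^*,\qquad\mathcal V(y):=\hat g^*(y)=\min_e\ V(y-e)+\psi(e).$$

The domain of $\mathcal V$ is open, and $\mathcal V\ge0$ because $\hat g(0)=0$. For $y\in\operatorname{dom}\mathcal V$, a subgradient $p$ satisfies

$$y=c(p)+e,\qquad p=\nabla\psi(e),\qquad\mathcal V(y)=V(c(p))+\psi(e). \tag{16}$$

It is unique, since $\mathcal V(y+h)-\mathcal V(y)\le\psi(e+h)-\psi(e)$ and $\psi$ is differentiable. Denote it by $p(y)$. By (16), every point of the domain is within $2r$ of $C$. On $\rho E$ we have $\mathcal V=0$ and $p(y)=0$.

The feedback will be an approximation of $v(p(y))$. Suppose that

$$|\hat v-v(p(y))|\le a. \tag{17}$$

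Then $G(\hat v-v(p(y)))\in\frac\rho2\Delta\mathbb B$. Apply (10) and (11) to the first summand of $y=c(p)+e$, and Lemma 2 to the second. For all $|b|\le\rho/2$ and $w\in W$, this gives

$$\mathcal V(Fy+G\hat v+\Delta b)\le\mathcal V(y)-|v(p(y))|^2+\tfrac\rho4|p(y)|+\tau, \tag{18}$$

$$\mathcal V(Fy+G\hat v+w+\Delta b)\le\mathcal V(y)+M. \tag{19}$$

### 6.1 An Invariant Set with Bounded Prices

A single sublevel set of $\mathcal V$ is not enough. The level would have to be of order $1/\delta_1$, and would then permit very large prices in the fast coordinates. We instead use one inequality for each time scale.

In this section, $k$-prices and the functions $\mathcal V_{[k]}$ are defined from $\hat g$. Put

$$\Phi_k(y):=\mathcal V(y)-\mathcal V_{[k-1]}(y),\qquad k=1,\dots,n.$$

**Lemma 7 (Gaps and prices).** *Let $y\in\operatorname{dom}\mathcal V$.*

1. *We have $\Phi_k(y)\le2\Gamma|p(y)|/\delta_k$.*
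2. *Suppose that $\Phi_k(y)\le\beta/\delta_k$ and that some $(k-1)$-price of $y$ has norm at most $\ell$. Let $q$ be a $k$-price of $y$, and let $e$ be the projection of $y-c(q)$ onto $Y_k$. Then $q=\nabla\psi(e)$, and $\varphi_j(e_j)\le\beta+\ell$ for all $j$.*

*Proof.* Let $p=p(y)$, let $p'$ be its projection onto $Y_{k-1}$, and take $y'\in\partial\hat g(p')$. Then

$$\mathcal V_{[k-1]}(y)\ge\langle p',y\rangle-\hat g(p')\ge\mathcal V(y)-\langle p-p',y-y'\rangle .$$

Since $|y|,|y'|\le\Gamma$, part 1 follows from (7).

For part 2, the optimality of $q$ and the separability of $\psi^*$ give $e\in\partial\psi^*(q)$, that is, $q=\nabla\psi(e)$. Let $q'$ be the given $(k-1)$-price. By convexity of $g$,

$$
\begin{aligned}
\beta/\delta_k&\ge\hat g(q')-\hat g(q)-\langle q'-q,y\rangle\\
&\ge\psi^*(q')+\psi(e)-\langle q',e\rangle\\
&=\sum_{j\le k}\frac{\varphi_j^*(q_j')+\varphi_j(e_j)-q_j'\cdot e_j}{\delta_j},
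\end{aligned}
$$

where $\varphi_j^*\ge0$ is the ordinary planar conjugate. Every numerator is non-negative and $\delta_j\le\delta_k$, so every numerator is at most $\beta$. The claim follows because $|e_j|\le1$. □

Starting from $\ell_0:=0$, define for $k=1,\dots,n$

$$\beta_k:=2\Gamma\Big[\lambda+\frac2\rho\big(M+(\Theta+\Gamma)(1+\ell_{k-1})\big)\Big],$$

$$\ell_k:=\frac{4n(n+2)}{\rho}\,(1+\beta_k+\ell_{k-1})^{1+1/(n+2)} .$$

These numbers are moderate, because $(1+1/(n+2))^n<3$. Let

$$S_*:=\{y\in\operatorname{dom}\mathcal V:\ \Phi_k(y)\le\beta_k/\delta_k,\ k=1,\dots,n\}.$$

By Lemma 7(2), (5) and induction on $k$, all $k$-prices of points of $S_*$ have norm at most $\ell_k$.

**Proposition 4 (Invariance).** *The set $S_*$ contains $C$ and $\rho E$. If $y\in S_*$, $w\in W$ and (17) holds, then $y^+:=Fy+G\hat v+w\in S_*$.*

*Proof.* On $\rho E$ the price is zero. If $y\in C$, then $V(y)<\infty$, and (16) gives $c(p(y))\in C+2\rho E\subseteq D_2$. Since $p(y)$ is a subgradient of $V$ at this point, tightness gives $|p(y)|\le\lambda$. Both inclusions now follow from Lemma 7(1).

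By (19), $y^+\in\operatorname{dom}\mathcal V$. Write $p^+=p(y^+)$. Choosing $b$ in the direction of $p^+$ gives

$$\mathcal V(y^+)+\tfrac\rho2|p^+|\le\mathcal V(y)+M .$$

Let $q$ be a $(k-1)$-price of $y$. The function $\psi^*$ is invariant under $U$, so $\hat g$ satisfies (9). Together with (4), this yields

$$\mathcal V_{[k-1]}(y^+)\ge\langle Uq,y^+\rangle-\hat g(Uq)\ge\mathcal V_{[k-1]}(y)-(\Theta+\Gamma)(1+\ell_{k-1}).$$

Subtracting, we obtain

$$\Phi_k(y^+)\le\Phi_k(y)+M+(\Theta+\Gamma)(1+\ell_{k-1})-\tfrac\rho2|p^+| .$$

If $|p^+|\ge\beta_k/(2\Gamma)$, then $\Phi_k(y^+)\le\Phi_k(y)\le\beta_k/\delta_k$. Otherwise Lemma 7(1) gives $\Phi_k(y^+)\le\beta_k/\delta_k$ directly. □

### 6.2 Lipschitz Continuity

**Proposition 5 (Uniform Lipschitz constant).** *The map $y\mapsto v(p(y))$ is Lipschitz on $S_*$, with a moderate constant $L_*$.*

*Proof.* Let $y,y'\in S_*$ have decompositions $(p,e)$ and $(p',e')$ as in (16). By Lemma 7(2) with $k=n$ and convexity, each $\varphi_j$ is at most $\beta_n+\ell_{n-1}$ on the segment from $e_j$ to $e_j'$. Integrating derivatives along segments gives real $2n\times2n$ matrices $N_1,N_2$ with

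$$p-p'=N_1(e-e'),\qquad c(p)-c(p')=\Delta N_2(p-p').$$

The matrix $N_1$ is symmetric and positive semidefinite. It is block diagonal, with one block for each complex coordinate, and has moderate norm by (5). The matrix $N_2$ is an average of Euclidean Hessians of $g$, so it too is symmetric and positive semidefinite. The norm of $\Delta N_2$ is moderate by Proposition 3. We have

$$y-y'=(I+\Delta N_2N_1)(e-e').$$

Since $N_1$ commutes with $\Delta$, the matrix $\Delta N_2N_1$ is similar to $N_2(N_1\Delta)$, a product of two positive semidefinite matrices. Its eigenvalues are therefore non-negative, and $\det(I+\Delta N_2N_1)\ge1$. Consequently, in the spectral norm,

$$\|(I+\Delta N_2N_1)^{-1}\|_2\le\|I+\Delta N_2N_1\|_2^{2n-1},$$

which is moderate. The result follows on composing with $N_1$ and the Lipschitz map $v$. □

## 7 Admissibility, Stability and Cost of the Explicit Law

We now complete the proof of Theorem 1.

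### 7.1 Construction

Choose coordinates on $\mathcal X$ that are orthonormal for $|\cdot|$. Divide the cube $[-\Gamma-1,\Gamma+1]^n$ into equal cubes of diameter at most

$$h:=\min\{\rho/2,\ a/(2L_*)\},$$

and divide each of these into $n!$ simplices in the standard way. This requires at most $n!\lceil2(\Gamma+1)\sqrt n/h\rceil^n$ simplices, a moderate number.

If a vertex is within distance $h$ of a point $x'\in S_*\cap\mathcal X$, assign to it the value $v(p(x'))$. Take $x'$ to be the vertex itself whenever possible. Assign zero to all other vertices, which include those on the boundary of the cube. Let $\hat v$ be the piecewise affine interpolant, extended by zero outside the cube, and set

$$\mu(x):=Kx+\bar R^{-1/2}\hat v(x).$$

By Proposition 5, $\hat v(x)$ satisfies (17) at every $x\in S_*\cap\mathcal X$. If $|x|\le\rho/2$, the vertices of its simplex lie in $\rho E$, so $\hat v(x)=0$. This proves part 1.

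### 7.2 Constraint Satisfaction

Let

$$S:=\{x\in S_*\cap\mathcal X:\ x+\tfrac\rho2\Delta\mathbb B\subseteq\operatorname{dom}\mathcal V\}.$$

This set is bounded. Since $\operatorname{dom}\mathcal V\supseteq C+\operatorname{int}(2\rho E)$, it contains $C$ and $\rho E\cap\mathcal X$. It is robust positively invariant, by Proposition 4 and (19).

Let $x\in S$. By (16) and the definition of $\mathcal N$, there is a pair $(\hat x,v(p(x)))\in\mathcal A$ with $|x-\hat x|\le2r$. By Lemma 1, $(x,\mu(x))$ differs from the corresponding point of $\mathcal Z$ by a vector of cost norm at most $2r\sqrt n+a\le\varepsilon$. By (2) and convexity, $(x,\mu(x))\in\mathcal Z+\varepsilon\mathcal Z=(1+\varepsilon)\mathcal Z$. This proves part 2.

### 7.3 Input-to-State Stability

Define

$$\mathcal V^\sharp(x):=\max_{|b|\le\rho/4}\mathcal V(x+\Delta b),\qquad\mathcal L:=\mathcal V^\sharp+\eta H .$$

By convexity, $\mathcal V^\sharp(x)\ge\mathcal V(x)+\frac\rho4|p(x)|$. Let $x\in S$, and let $x^+=Fx+G\hat v(x)$ be its disturbance-free successor. Then (17) and (18) give

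$$\mathcal V^\sharp(x^+)\le\mathcal V^\sharp(x)-|\hat v(x)|^2+4an\Gamma .$$

If $|x|\ge\rho/2$, the last term equals $\eta\rho^2/8$ and is at most $\frac\eta2|x|^2$. If $|x|<\rho/2$, it can be omitted, because then $\hat v(x)=0$ and $\mathcal V^\sharp(Fx)=0$ by Lemma 2. Adding $\eta$ times (6), we obtain in both cases

$$\mathcal L(x^+)\le\mathcal L(x)-\Big(1-\frac\varepsilon8\Big)|\hat v(x)|^2-\frac\eta2|x|^2. \tag{20}$$

The convex function $\mathcal L$ is finite on the open convex set $\{y:y+\frac\rho4\Delta\mathbb B\subseteq\operatorname{dom}\mathcal V\}$. This set contains the compact closure of $S$, so $\mathcal L$ is Lipschitz on $S$. Moreover, $\mathcal V^\sharp$ is non-negative and vanishes near the origin. Hence $\mathcal L$ lies between two positive multiples of $|x|^2$ on $S$.

Both $x^+$ and $x^++w$ lie in $S$. So (20) implies

$$\mathcal L(x^++w)\le\gamma_1\mathcal L(x)+\gamma_2|w|$$

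for some $\gamma_1\in(0,1)$ and $\gamma_2<\infty$, which may depend on the plant. Iterating this inequality proves part 3. This last step is the Lipschitz argument of [13, Lem. 3].

### 7.4 Cost

Let $x\in C$, and obtain $y$ from $x$ by setting to zero every coordinate of modulus at most $\rho$. By Lemma 3(2), $\bar J(y)\le J(x)$. Also $|y_k|\le|x_k|^2/\rho$, and $x+\Delta b-y\in\rho E$ for $|b|\le\rho/4$. Since $V\le V_0$, we get

$$\mathcal V^\sharp(x)\le V_0(y)\le J(x)+\frac a\rho\|x\|_P^2 .$$

As $H(x)\le2\Omega\|x\|_P^2$, it follows that $\mathcal L(x)\le J(x)+\frac\varepsilon2\|x\|_P^2$. Summing (20) along the disturbance-free trajectory $x_0=x,x_1,\dots$ gives

$$\sum_{i=0}^\infty|\hat v(x_i)|^2\le\frac{J(x)+\frac\varepsilon2\|x\|_P^2}{1-\varepsilon/8}\le(1+\varepsilon)J(x)+\varepsilon\|x\|_P^2 .$$

By (3), the closed-loop cost is $\|x\|_P^2$ plus this sum. It is therefore at most $(1+\varepsilon)J_C(x)$. This proves part 4 and completes the proof of Theorem 1. □

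## 8 Conclusions

For the class of problems in Section 2, and up to a relative tolerance $\varepsilon$ on the constraints and the disturbance-free cost, a continuous piecewise affine law with $(2\kappa/\varepsilon)^{d(n)}$ regions does as well as any robustly admissible policy on $C$. It also makes the closed loop input-to-state stable. Long horizons, fast sampling and widely separated time constants therefore do not, by themselves, force a near-optimal controller to be large. They can force its invariant polytopes to be large, which is why the proof approximates the feedback law and leaves the invariant set implicit.

Several questions remain open. No attempt was made to optimize the polynomial $d$, and the bound is far too large to serve as a design rule. Proposition 2 leaves open whether a linear $d$ is possible. The construction starts from $C$ and $J_C$, so it would be useful to know when the vertex inputs can be computed efficiently from the problem data. Finally, the coordinates of Section 4 rely on time invariance and the feedback relies on exact state measurement. Time-varying plants, output feedback and worst-case costs will require further arguments.

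## References

[1] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. In *Proc. Conference on Learning Theory*, 2014.

[2] A. Bemporad and C. Filippi. An algorithm for approximate multiparametric convex programming. *Computational Optimization and Applications*, 35:87–108, 2006.

[3] A. Bemporad, M. Morari, V. Dua and E.N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 38:3–20, 2002.

[4] D.P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. *IEEE Trans. Automatic Control*, 17(5):604–613, 1972.

[5] F. Blanchini. Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions. *IEEE Trans. Automatic Control*, 39(2):428–433, 1994.

[6] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9:1–6, 1987.

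[7] P.V. Kokotović, H.K. Khalil and J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[8] L. Chisci, J.A. Rossiter and G. Zappa. Systems with persistent disturbances: predictive control with restricted constraints. *Automatica*, 37:1019–1028, 2001.

[9] F.H. Clarke, Yu.S. Ledyaev, E.D. Sontag and A.I. Subbotin. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automatic Control*, 42(10):1394–1407, 1997.

[10] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] F. Fabiani and P.J. Goulart. Reliably-stabilizing piecewise-affine neural network controllers. arXiv:2111.07183, 2021.

[12] S. Ganguly and D. Chatterjee. Explicit feedback synthesis for nonlinear robust model predictive control driven by quasi-interpolation. arXiv:2306.03027, 2023.

[13] P.J. Goulart, E.C. Kerrigan and J.M. Maciejowski. Optimization over state feedback policies for robust control with constraints. Technical Report CUED/F-INFENG/TR.494, University of Cambridge, 2005; *Automatica*, 42(4):523–533, 2006. Numbering follows the report.

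[14] P.-O. Gutman and M. Cwikel. Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. *IEEE Trans. Automatic Control*, 31(4):373–376, 1986.

[15] P.S.C. Heuberger, P.M.J. Van den Hof and B. Wahlberg, editors. *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.

[16] C.N. Jones and M. Morari. Polytopic approximation of explicit model predictive controllers. *IEEE Trans. Automatic Control*, 55(11):2542–2553, 2010.

[17] A.S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[18] X. Li and K. You. ReLU networks for model predictive control: network complexity and performance guarantees. arXiv:2601.16764, 2026.

[19] D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi and A. Jadbabaie. Improved sample complexity of imitation learning for barrier model predictive control. arXiv:2410.00859, 2024.

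[20] M. Rungger and P. Tabuada. Computing robust controlled invariant sets of linear systems. arXiv:1601.00416, 2016.

[21] P.O.M. Scokaert and D.Q. Mayne. Min-max feedback model predictive control for constrained linear systems. *IEEE Trans. Automatic Control*, 43:1136–1142, 1998.
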